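# WHAT ACCURACY DOES ASK FOR: HOW CLOSE AN ORTHOGONAL RECURRENCE THAT IS CORRECT UP TO A GIVEN LENGTH MUST BE TO A REPRESENTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Operators close to a faithful representation of a finite group can track the group for a long time. We prove a converse for orthogonal linear recurrences with an affine readout, and determine its rate up to a logarithm. Closeness is measured by a *spectral defect* which, when small, is equivalent to the distance from operators containing an exact faithful representation. Fix a nontrivial finite group and at least two tokens generating it. If a model of width $H$ classifies every word of length at most $L$ correctly, with normalised margin $\mu\in[0,\frac12]$, its spectral defect is $O\big(\kappa\sqrt{\log(3+L/H)}\big)$, where

$$\kappa=\frac1L\sqrt{\min\{H,L\}\cdot\min\{H,L,\log(1/\mu)\}}.$$

For all such $\mu$ and all sufficiently large $H$ and $L$, we construct models of width at most $H$ with defect $\Omega(\kappa)$. Up to the logarithm, and for $H\le L$, accuracy alone therefore forces a defect of at most order $H/L$, a constant margin forces $\sqrt H/L$, and neither rate can be improved. The upper bound also gives a certificate of failure that needs no search over words. At constant margin, the optimal rate becomes $L^{-1/2}$ if the operators are only non-expansive, or if the margin holds only on average.

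## 1 INTRODUCTION

Take an orthogonal input-switched linear recurrence of width $H$, and test it on every word of length at most $L$ in the generators of the Klein four-group. Suppose that it never errs. Anonymous (2026) found that models which fit this task can violate the group's relators at order one on the states they occupy, and explained this by a loss that needs only a margin at training lengths. Something is nevertheless forced. Once $L/H$ is large, a perturbation of size about $H/L$ makes the operators contain an exact faithful representation, however small the margin was. With a constant margin, about $\sqrt H/L$ suffices. There are correct models that need perturbations of these sizes.

Earlier results lie on either side of this statement. Proposition 1 of Anonymous (2026) converts a relator defect $\varepsilon$ into a horizon of order $1/\varepsilon$, but gives no upper bound on the horizon. Shikder et al. (2026) and Rochau (2026) deduce group structure from correctness at *every* length, which gives no rate at finite length. We ask how much structure a finite length forces, and how the answer depends on width and margin.

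**Contributions.** (i) **What accuracy forces** (§3). For orthogonal models correct on all words up to length $L$, the spectral defect is $O(\kappa\sqrt{\log(3+L/H)})$. An eigenvalue computation therefore bounds the horizon from above, for every initial state and affine readout at once. (ii) **The mechanism** (§4). A matrix coefficient of orthogonal operators that stays positive on short words yields an almost invariant vector. (iii) **Matching examples** (§5). For large $H$ and $L$, one family of orthogonal models attains $\Omega(\kappa)$ at every margin in $[0,\frac12]$. (iv) **The hypotheses matter** (§6). For non-expansive operators, or a margin averaged over random words, the rate at constant margin is $L^{-1/2}$ even at bounded width. For unconstrained operators the defect need not tend to zero.

**Scope.** We treat one layer, an affine readout and exact arithmetic. Constants depend on the group and the alphabet. The representation we find may occupy only part of the state space, so it is compatible with large relator defects elsewhere. We make no claim about training dynamics.

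## 2 Setup and instruments

**Task and models.** Let $G$ have order $N\ge2$ and identity $1$. The alphabet $\Sigma$ has $d\ge2$ tokens, which name elements generating $G$. A word $u=x_1\cdots x_t$ spells their product $[u]$, and every element is spelled by a word of length less than $N$. A model has operators $A_x\in\mathbb R^{H\times H}$, an initial state $h_0$ and logits $\ell_g(h)=\langle w_g,h\rangle+b_g$. The word $u$ acts as $A_u=A_{x_t}\cdots A_{x_1}$. Unmarked matrix norms are operator norms. The positive constants $c,C$ depend only on $G$ and $\Sigma$ and may change from line to line.

**Correctness.** We normalise $\|h_0\|\le1$ and $\|w_g\|^2+b_g^2\le1$, and put

$$\operatorname{mar}(u)=\ell_{[u]}(A_uh_0)-\max_{g\ne[u]}\ell_g(A_uh_0).$$

For $0\le\mu\le\frac12$, a model is **$(L,\mu)$-correct** if $\operatorname{mar}(u)$ is positive and at least $\mu$ whenever $1\le|u|\le L$. Thus $\mu=0$ assumes perfect accuracy and nothing else. With $\log(1/0)=\infty$, set

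$$\kappa=\kappa(H,L,\mu)=\frac1L\sqrt{\min\{H,L\}\cdot\min\{H,L,\log(1/\mu)\}}.\tag{1}$$

**Exactness.** Operators $A'$ are **exact** if some state $h$ satisfies $A'_uh=A'_vh$ precisely when $[u]=[v]$. If they are also orthogonal, taking the orbit points of $h$ as readout vectors classifies words of every length.

**The spectral defect.** To match the order in which operators act, a representation will mean a family of orthogonal matrices with $\rho_{gg'}=\rho_{g'}\rho_g$. The regular one is $P_g\mathbf e_{g'}=\mathbf e_{g'g}$ on $\mathbb R^G$. For each real irreducible $\rho$, define

$$\varepsilon_\rho(A)^2=\min_{\|S\|_F=1}\frac1d\sum_{x}\|A_xS-S\rho_x\|_F^2,\qquad \varepsilon_*(A)=\max_{g\ne1}\ \min_{\rho:\,\rho_g\ne I}\varepsilon_\rho(A).$$

Each $\varepsilon_\rho^2$ is the least eigenvalue of a symmetric matrix of size $H\dim\rho$. No presentation of $G$ is involved.

**Lemma 1** (defect and distance; proof in Appendix C)**.** *(a) All exact operators $A'$ of width $H$ satisfy $\max_x\|A_x-A'_x\|\ge\varepsilon_*(A)$. (b) If $A$ is orthogonal and $\varepsilon_*(A)\le c$, there are exact orthogonal $A'$ with $\det A'_x=\det A_x$ and $\max_x\|A_x-A'_x\|\le C\varepsilon_*(A)$.*

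## 3 What accuracy forces

**Theorem 1** (upper bound; proof in Appendix B)**.** *For $L\ge2$, every orthogonal $(L,\mu)$-correct model of width $H$ satisfies*

$$\varepsilon_*(A)\le C\,\kappa(H,L,\mu)\sqrt{\log(3+L/H)}.$$

*It also satisfies $\varepsilon_*(A)\le CH^{3/2}/L$.*

The margin enters only through $\sqrt{\log(1/\mu)}$, and below $e^{-H}$ it does not enter at all. The second bound removes the logarithm at fixed width.

**Remark 1** (write terms; proof in Appendix B). At $\mu=0$ the theorem also holds for updates $h\mapsto A_xh+q_x$ with $A_x$ orthogonal. This includes the affine reflections of the delta rule discussed by Anonymous (2026).

**A certificate of failure.** Let $T(A)$ be the supremum of the $L$ for which some initial state and affine readout make $A$ an $(L,0)$-correct model.

**Corollary 1** (the best horizon; proof in Appendix C)**.** *If $A$ is orthogonal and $\varepsilon_*=\varepsilon_*(A)>0$, then*

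$$\frac c{\varepsilon_*}-1\ \le\ T(A)\ \le\ \frac{CH}{\varepsilon_*}\sqrt{\log(3+1/\varepsilon_*)}.$$

The left inequality is the familiar linear accumulation of error. The right one guarantees a breaking word of bounded length, whether or not any chosen periodic family contains one.

**Keeping the readout.** The repair in Lemma 1 may need a new readout. With enough margin, the original one can be kept.

**Proposition 1** (repair; proof in Appendix C)**.** *Let an orthogonal model be $(L,\mu)$-correct with $L\ge2$ and $\mu>0$, and put $\delta=\sqrt{H\log(1+L/H)}/L$. If $\delta\le c\mu^3$, there are exact orthogonal operators within $C\delta/\mu^2$ of $A$, and a new initial state, for which the original readout has margin at least $\mu/2$ at every length.*

## 4 A point that the operators barely move

Correctness says that certain logit differences are positive on all short words. After tensoring the model with the regular representation, each such difference becomes a single matrix coefficient. Theorem 1 then follows from a finite-length statement of Perron–Frobenius type.

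**Theorem 2** (positive coefficients; proof in Appendix A)**.** *Let $U_x\in O(n)$ for $x\in\Sigma$, let $L\ge1$ and $0\le\mu\le1$, and let $v,y$ be unit vectors. Suppose that $\langle y,U_uv\rangle$ is positive and at least $\mu$ for $0\le|u|\le L$. Then some convex combination $s\ne0$ of these vectors $U_uv$ satisfies*

$$\max_x\frac{\|U_xs-s\|}{\|s\|}\le\frac4L\sqrt{n\,\min\{n,\,1+\log(1/\mu)\}\,\log(1+4L/n)}.$$

*Some such combination also makes the left side at most $5n^{3/2}/L$.*

**Choosing the point.** Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$. For a nonempty closed convex set $K$, with nearest-point projection $\Pi_K$, put

$$s(K)=\mathbb E\,\Pi_K\gamma\in K,\qquad\Phi(K)=\tfrac12\,\mathbb E\operatorname{dist}(\gamma,K)^2.$$

Rotating $K$ rotates $s(K)$ and preserves $\Phi(K)$. Enlarging $K$ can move $s(K)$ only by lowering $\Phi$.

**Lemma 2** (nested sets; proof in Appendix A)**.** *If $K\subseteq K'$ and $\Delta=\Phi(K)-\Phi(K')$, then*

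$$\|s(K)-s(K')\|\le\psi(\Delta):=\Delta\sqrt{2\log(1+2/\Delta)},\qquad\psi(0):=0.$$

This adapts the Steiner-point estimate of Bubeck et al. (2020, Lemma 3.2) to a point that is also defined for cones. The cones spanned by the states of longer and longer words are nested, and their potentials lie in $[0,n/2]$. At some length the potential therefore drops by at most $n/(2L)$, and the point of that cone is almost invariant. Positivity keeps it away from zero, with no margin needed. When there is a margin, we use convex hulls and dilate them whenever their point becomes too short. The total dilation is at most $1/\mu$, and its cost is logarithmic.

## 5 What accuracy does not force

**Theorem 3** (matching examples; proof in Appendix D)**.** *Let $\min\{H,L\}\ge12N^2$ and $0\le\mu\le\frac12$. There is an $(L,\mu)$-correct model with operators in $SO(H')$, for some $H'\le H$, such that $\varepsilon_\rho(A)\ge c\,\kappa(H,L,\mu)$ for every irreducible $\rho$. In particular, all exact operators of the same width, orthogonal or not, are at distance at least $c\kappa$ from it.*

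Two effects combine.

**Delay lines.** One token rotates the signal by an angle $z$ into a cyclic register with $m$ sites, and every token advances the register. Successive errors land in orthogonal sites, so $m$ steps displace the state by $O(z\sqrt m)$. The model survives for about $\sqrt m/z$ steps. A token-dependent phase in the register ensures that no choice of state has defect below $cz$.

**Extrapolation.** Run $k$ delay lines with different angles between $z$ and $2z$, and let the readout extrapolate their outputs to angle zero. This multiplies the horizon by a factor of order $k$ and costs a factor $e^{-O(k)}$ in margin. The width is of order $km$, so the tolerated defect is of order $k\sqrt m/L\asymp\sqrt{kH}/L$.

Taking $\mu=0$ and $L\ge H$ shows that the factor $H$ in Corollary 1 is necessary.

## 6 Random words and other operators

**Proposition 2** (weaker hypotheses; proof in Appendix E)**.** *Let $L\ge N^2$ and $0<\mu\le\frac12$.*

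*(a) Suppose that $\|A_x\|\le1$, and that for each $1\le t\le L$ the mean of $\operatorname{mar}(u)$ over uniformly random words of length $t$ is at least $\mu$. Then $\varepsilon_*(A)\le C\sqrt{\log(1/\mu)/L}$.*

*(b) At width $2N$ and $\mu=\frac12$, there is an orthogonal model satisfying these hypotheses with $\varepsilon_*\ge c/\sqrt L$. There is also a non-expansive $(L,\frac12)$-correct model of that width with $\varepsilon_*\ge c/\sqrt L$.*

*(c) An unconstrained model of width $2N$ has bounded states, margin $1$ at every length, and $\varepsilon_*\ge c$.*

Part (a) is the usual mean-ergodic argument, included as a baseline. Theorem 1 improves its exponent from $\frac12$ to $1$ at fixed width. Part (b) shows that the improvement needs both orthogonality and more than an average margin.

Table 1: The largest possible spectral defect, up to constants, for $\min\{H,L\}\ge12N^2$. In the first two rows the upper bound has an extra factor $\sqrt{\log(3+L/H)}$.

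| operators | hypothesis up to length $L$ | defect |
|---|---|---|
| orthogonal, $H\le L$ | every word correct | $H/L$ |
| orthogonal, $H\le L$ | every word, margin $\mu\in[e^{-H},\frac12]$ | $\sqrt{H\log(1/\mu)}/L$ |
| orthogonal, $H\ge L$ | every word, margin $\frac12$ | $L^{-1/2}$ |
| orthogonal | mean margin $\frac12$ on random words | $L^{-1/2}$ |
| non-expansive | every word, margin $\frac12$ | $L^{-1/2}$ |
| unconstrained | every word, margin $\frac12$ | need not tend to $0$ |

## 7 Related work

**State tracking and horizons.** Chung et al. (2026) relate finite horizons to accumulated error. Anonymous (2026), Shikder et al. (2026) and Sarkar et al. (2026) certify horizons from small relator defects or from closeness to an exact model. For tracking at all lengths, Shikder et al. (2026) and Rochau (2026) prove structure theorems under compactness and continuity assumptions. They allow nonlinear readouts, which we do not. Stability theorems for approximate representations (Kazhdan, 1982; Gowers & Hatami, 2017) assume that relations nearly hold, and the penalty of Laird et al. (2024) encourages this. Theorem 1 assumes only correct predictions. We know of no earlier finite-length converse that needs no margin, or that determines the dependence on width.

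**Geometry and approximation.** Paying for the movement of a point with a monotone potential comes from nested convex body chasing (Bubeck et al., 2020). For a cone, $n-2\Phi$ is the statistical dimension of Amelunxen et al. (2014), and the mean Gaussian projection appears in Goldstein et al. (2017). The entropy step in Lemma 2 is the standard Gaussian level-one inequality. With one token and no margin, Theorem 2 is a relative of bounds on the gaps between zeros of trigonometric polynomials (Kozma & Oravecz, 2002). Here the operators need not commute. The readout in Theorem 3 is Richardson extrapolation, used in a similar way for quantum error mitigation by Temme et al. (2017).

## 8 Limitations and conclusion

Theorems 1 and 3 differ by $\sqrt{\log(3+L/H)}$. They agree up to constants when $L=O(H)$, and both give order $1/L$ at each fixed $H\ge12N^2$. We do not know whether the logarithm is needed in between. The constants are not optimised and give no numerical prediction at the training lengths of Anonymous (2026). Corollary 1 shows that a breaking word exists but does not find it efficiently.

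An orthogonal recurrence that is correct on all words up to a length well beyond its width is close to containing a faithful representation. Equation (1) says how close, up to the logarithm.

## A Proofs of Lemma 2 and Theorem 2

We use two standard facts. The function $\frac12\operatorname{dist}(z,K)^2$ is $C^1$ with gradient $z-\Pi_Kz$, and

$$\langle z-\Pi_Kz,\ q-\Pi_Kz\rangle\le0\qquad(q\in K).\tag{2}$$

**Lemma 2.**

*Proof.* Let $F(z)=\frac12\operatorname{dist}(z,K)^2-\frac12\operatorname{dist}(z,K')^2\ge0$. Then $\mathbb EF(\gamma)=\Delta$ and $\nabla F=\Pi_{K'}-\Pi_K$. If $\Delta=0$ then $F=0$, so assume $\Delta>0$. Applying (2) to $K'$ with $q=\Pi_Kz$ gives $\|\nabla F\|^2\le2F$. The Gaussian Poincaré inequality, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, yields $\mathbb EF^2\le\Delta^2+2\Delta$.

Let $\nu$ have density $F/\Delta$ with respect to the Gaussian measure, and let $m$ be its mean. Gaussian integration by parts gives

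$$s(K')-s(K)=\mathbb E\nabla F=\mathbb E[\gamma F]=\Delta\,m.\tag{3}$$

By Jensen's inequality,

$$\|m\|^2-\mathbb E_\nu\log\frac F\Delta=\mathbb E_\nu\log\frac{\Delta\, e^{\langle m,\gamma\rangle}}F\le\log\mathbb E\,e^{\langle m,\gamma\rangle}=\frac{\|m\|^2}2.$$

A second use of Jensen gives $\|m\|^2/2\le\log(\mathbb EF^2/\Delta^2)\le\log(1+2/\Delta)$. □

If $K$ and $K'$ are cones, $F$ is homogeneous of degree two. Integrating (3) in polar coordinates and using Cauchy–Schwarz then also gives

$$\|s(K)-s(K')\|\le\Delta\,\mathbb E\|\gamma\|^3/\mathbb E\|\gamma\|^2\le\Delta\sqrt{n+2}.\tag{4}$$

**Theorem 2.**

*Proof.* The function $\psi$ is increasing. If $K'$ contains both $K$ and $U_xK$, apply Lemma 2 to each inclusion. Since $\Phi(U_xK)=\Phi(K)$ and $s(U_xK)=U_xs(K)$,

$$\|U_xs(K)-s(K)\|\le2\psi\big(\Phi(K)-\Phi(K')\big).\tag{5}$$

Put $K_r=\operatorname{conv}\{U_uv:|u|\le r\}$. Then $K_r\cup U_xK_r\subseteq K_{r+1}$, and $0\notin K_L$. The conclusion is invariant under scaling, so it suffices to find $s\ne0$ in the cone generated by $K_L$.

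*Without a margin.* Let $\mathcal C_r$ be the cone generated by $K_r$, which is closed because it is finitely generated. Since $0\le\Phi(\mathcal C_r)\le n/2$, some $r<L$ has $\Phi(\mathcal C_r)-\Phi(\mathcal C_{r+1})\le n/(2L)$.

Let $f$ be the unit vector in the direction of the point of $K_r$ nearest to $0$. Then $f\in\mathcal C_r$, and (2) gives $\langle f,q\rangle\ge0$ for all $q\in\mathcal C_r$. Write $p=\Pi_{\mathcal C_r}\gamma$. Taking $q=p+f$ in (2) gives $\langle f,p\rangle\ge\langle f,\gamma\rangle$. Hence

$$\|s(\mathcal C_r)\|\ge\mathbb E\max\{0,\langle f,\gamma\rangle\}=(2\pi)^{-1/2}.$$

By (5), the vector $s=s(\mathcal C_r)$ satisfies

$$\|U_xs-s\|/\|s\|\le2\sqrt\pi\,\frac nL\sqrt{\log(1+4L/n)},$$

and $2\sqrt\pi<4$. Using (4) in place of Lemma 2 gives the bound $\sqrt{2\pi}\,n\sqrt{n+2}/L\le5n^{3/2}/L$.

*With a margin $\mu>0$.* We first bound the cost of dilation. Let $K$ be compact and convex, $t>0$ and $p=\Pi_{tK}\gamma=t\,\Pi_K(\gamma/t)$. Differentiating $\frac12t^2\operatorname{dist}(\gamma/t,K)^2$, and then using (2) with $q=s(tK)$, gives

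$$t\frac d{dt}\Phi(tK)=\mathbb E\langle p-\gamma,p\rangle\le\mathbb E\langle p-\gamma,s(tK)\rangle=\|s(tK)\|^2.\tag{6}$$

Dominated convergence justifies the differentiation and shows that $s(tK)$ is continuous in $t$.

Set $R^2=n/(1+2\log(1/\mu))$ and $t_0=R$, so that $s(t_0K_0)=Rv$. For $r<L$, let $t_{r+1}$ be the least $t\ge t_r$ with $\|s(tK_{r+1})\|\ge R$. Because $\|s(tK_{r+1})\|\ge\langle y,s(tK_{r+1})\rangle\ge t\mu$, this exists and is at most $R/\mu$. On $[t_r,t_{r+1})$ the right side of (6) is below $R^2$, so

$$\Phi(t_{r+1}K_{r+1})-\Phi(t_rK_{r+1})\le R^2\log(t_{r+1}/t_r).$$

Put $\Delta_r=\Phi(t_rK_r)-\Phi(t_rK_{r+1})$. Telescoping gives

$$\sum_{r<L}\Delta_r\le\Phi(t_0K_0)+R^2\log\frac1\mu=\frac{n+R^2}2+R^2\log\frac1\mu=n.$$

Choose $r$ with $\Delta_r\le n/L$. The vector $s=s(t_rK_r)$ has norm at least $R$, so by (5)

$$\frac{\|U_xs-s\|}{\|s\|}\le\frac{2\psi(n/L)}R\le\frac4L\sqrt{n\,(1+\log(1/\mu))\log(1+2L/n)}.$$

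Take the better of the two constructions. □

## B Proofs of Theorem 1 and Remark 1

*Proof of Theorem 1.* Fix $g_0\ne1$ and let $G_0$ be its normal closure. Let $E\subset\mathbb R^G$ consist of the vectors whose coordinates sum to zero on each coset of $G_0$. It is $P$-invariant. Every irreducible summand $\rho$ of $E$ has $\rho_{g_0}\ne I$. Otherwise $G_0$ would act trivially on it, and its vectors would be constant on cosets and hence zero.

Write $\tilde h_0=(h_0,1)$ and $\tilde w_g=(w_g,b_g)$, and fix a token $a$. On $\mathbb R^{H+1}\otimes E$, of dimension $n\le2HN$, define

$$U_x=(A_x\oplus1)\otimes P_x,\qquad v=U_a(\tilde h_0\otimes\Pi_E\mathbf e_1),\qquad y=\sum_g(\tilde w_g-\tilde w_{g_0g})\otimes\mathbf e_g.$$

The vector $y$ lies in this space because multiplication by $g_0$ permutes each coset. We have $\|v\|\le\sqrt2$ and $\|y\|\le2\sqrt N$. With $h=A_{au}h_0$,

$$\langle y,U_uv\rangle=\ell_{[au]}(h)-\ell_{g_0[au]}(h)\ge\operatorname{mar}(au).$$

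After normalising $v$ and $y$, Theorem 2 applies with length $L-1$ and margin $\mu/(3\sqrt N)$. It gives $s\ne0$ with

$$\frac1d\sum_x\|U_xs-s\|^2\le\delta^2\|s\|^2,\tag{7}$$

where

$$\delta\le\frac CL\min\Big\{H^{3/2},\ \sqrt{\min\{H,\log(1/\mu)\}\,H\log(1+L/H)}\Big\}.$$

Decompose $E$ orthogonally into irreducible summands $E_j$. The space splits into the orthogonal invariant pieces $\mathbb R^H\otimes E_j$ and $\mathbb R\otimes E_j$, and (7) holds for a nonzero component of $s$ in one of them. Let $\rho$ be the action on that $E_j$.

In the first case the component is a matrix $S$ on which $U_x$ acts as $S\mapsto A_xS\rho_x^\top$, so $\varepsilon_\rho\le\delta$. In the second case, normalise it to a unit vector $f\in E_j$. Since $\rho$ is nontrivial, $\sum_g\rho_gf=0$. Thus $1\le\max_g\|f-\rho_gf\|\le N\sqrt d\,\delta$, and $\varepsilon_\rho\le2\le2N\sqrt d\,\delta$.

As $g_0$ was arbitrary, $\varepsilon_*\le C\delta$. Finally, $H\log(1+L/H)\le\min\{H,L\}\log(3+L/H)$. This gives the stated form unless $L\le\min\{H,\log(1/\mu)\}$. In that case $\kappa=1$, and $\varepsilon_*\le2$ suffices. □

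*Proof of Remark 1.* The orthogonal matrices

$$\exp\begin{pmatrix}0&\tau q_x\\-\tau q_x^\top&0\end{pmatrix}(A_x\oplus1)$$

send $(\tau h,1)$ to $(\tau(A_xh+q_x),1)+O(\tau^2)$. Use them in place of $A_x\oplus1$, with $\tilde h_0=(\tau h_0,1)$ and $\tilde w_g=(w_g/\tau,b_g)$. For small $\tau$ the finitely many strict inequalities persist, so (7) holds with the margin-free $\delta$, which is independent of $\tau$. Normalise $s$, pass to a limit point as $\tau\to0$, and finish as before. □

## C Rounding: proofs of Lemma 1, Corollary 1 and Proposition 1

**Lemma 3.** *Let $A$ be orthogonal and $\rho$ any representation. Suppose that $\|S\|\le1$ and $\|A_xS-S\rho_x\|\le\delta$ for all $x$. If $0<\sigma\le\frac1{10}$ and $2N\delta\le\sigma^3$, there are $S'$ and orthogonal $A'_x$, with $\det A'_x=\det A_x$, such that*

$$A'_xS'=S'\rho_x,\qquad\|S-S'\|\le3\sigma,\qquad\|A_x-A'_x\|\le24N\delta/\sigma^2.$$

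*Proof.* Put $\eta=2N\delta/\sigma^2\le\sigma$ and $\Gamma=S^\top S$. For $|u|<N$ we have $\|A_uS-S\rho_{[u]}\|\le N\delta$, so $\|\Gamma-\rho_g^\top\Gamma\rho_g\|\le\eta\sigma^2$ for every $g$. The average $\bar\Gamma$ of the matrices $\rho_g^\top\Gamma\rho_g$ commutes with $\rho$, has norm at most $1$, and lies within $\eta\sigma^2$ of $\Gamma$.

Let $E$ be the span of its eigenvectors with eigenvalue at least $\sigma^2$. On this invariant subspace put $J=S\bar\Gamma^{-1/2}$. Then $\|J^\top J-I\|\le\eta$ and $\|A_xJ-J\rho_x\|\le\delta/\sigma\le\eta$. The isometry $J_0=J(J^\top J)^{-1/2}$ is within $\eta$ of $J$. Hence the isometries $X=A_xJ_0$ and $Y=J_0\rho_x$ differ by at most $3\eta$.

The matrix $M=YX^\top+(I-YY^\top)(I-XX^\top)$ satisfies $MX=Y$ and $M^\top Y=X$. Moreover,

$$M-I=(Y-X)X^\top-Y(Y-X)^\top(I-XX^\top),$$

so $\|M-I\|\le6\eta<1$. Its polar factor $Q=M(M^\top M)^{-1/2}$ therefore has $QX=Y$ and $\|Q-I\|\le12\eta<2$. In particular, $\det Q=1$.

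Set $A'_x=QA_x$ and $S'=J_0\bar\Gamma^{1/2}\Pi_E$. Then $A'_xS'=S'\rho_x$, and

$$\|S-S'\|\le\|J-J_0\|+\|S\Pi_{E^\perp}\|\le\eta+\sigma\sqrt{1+\eta}\le3\sigma.\qquad\square$$

*Proof of Lemma 1.* (a) Exact operators act through $G$, and faithfully, on the span of the witnessing orbit. By Maschke's theorem, each $g\ne1$ acts nontrivially on some irreducible summand. This gives $\rho$ with $\rho_g\ne I$ and $S\ne0$ with $A'_xS=S\rho_x$. Then $\|A_xS-S\rho_x\|_F\le\|A_x-A'_x\|\,\|S\|_F$.

(b) For each $g\ne1$, take $\rho^{(g)}$ and $S^{(g)}$ attaining the minima in the definition of $\varepsilon_*$. Let $\rho=\bigoplus_g\rho^{(g)}$, and let $S$ be $N^{-1/2}$ times the horizontal concatenation of the $S^{(g)}$. Since $\dim\rho^{(g)}\le N$, each block of $S$ has operator norm at least $1/N$. Apply Lemma 3 with $\delta=\sqrt d\,\varepsilon_*$ and $\sigma=1/(10N)$.

Each block of $S'$ is nonzero, and hence injective by irreducibility. The range of $S'$ therefore carries a faithful action of $G$. Any vector in it outside the fixed subspaces of the elements $g\ne1$ witnesses exactness. □

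*Proof of Corollary 1.* If $A$ admits an $(L,0)$-correct model, Theorem 1 gives $z\le C\varepsilon_*^{-1}\sqrt{\log(3+z)}$ for $z=L/H$. Since $\varepsilon_*\le2$, this implies the upper bound.

For the lower bound we may assume that $\varepsilon_*$ is small. The operators $A'$ of Lemma 1(b) contain a faithful representation in which no irreducible is repeated. There are finitely many of these up to orthogonal equivalence. So some unit vector $h$ has $N$ orbit points at mutual distance at least $c$, and reading out against them gives a margin bounded below by a constant. The estimate $\|A_uh-A'_uh\|\le C|u|\varepsilon_*$ finishes the proof. □

*Proof of Proposition 1.* On $\mathbb R^{H+1}\otimes\mathbb R^G$, take $U_x=(A_x\oplus1)\otimes P_x$, $v=U_a(\tilde h_0\otimes\mathbf e_1)$ and $y=(0,1)\otimes\sum_g\mathbf e_g$. Then $\langle y,U_uv\rangle=1$ for all $u$. Theorem 2, with normalised margin $(2N)^{-1/2}$ and length $L-1$, gives a convex combination

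$$s=\sum_g(z_g,p_g)\otimes\mathbf e_g,\qquad\|U_xs-s\|\le C\delta.$$

Here $\sum_gp_g=1$ and $|p_{gx}-p_g|\le C\delta$, so $|p_g-1/N|\le C\delta\le1/(2N)$. The vectors $s_g=z_g/p_g$ therefore satisfy $\|A_xs_g-s_{gx}\|\le C\delta$. Each $s_g$ is a convex combination of states of nonempty words of length at most $L$ that spell $g$. It has norm at most $1$ and, by concavity, margin at least $\mu$ at class $g$.

Apply Lemma 3 to $S\mathbf e_g=N^{-1/2}s_g$, with $\rho=P$ and $\sigma=\mu/(12\sqrt N)$. The vectors $s'_g=\sqrt N\,S'\mathbf e_g$ satisfy $A'_xs'_g=s'_{gx}$ and $\|s'_g-s_g\|\le\mu/4$. They have margin at least $\mu/2$, and so are distinct. Start at $s'_1$. □

## D Proof of Theorem 3

**The delay line.** Fix distinct tokens $a,b$ and an integer $m\ge2N$. Work in $\mathbb R\xi\oplus V_0\oplus\dots\oplus V_{m-1}$, where $\xi$ is a unit vector and each $V_j$ is a copy of $\mathbb R^2$. Let $Z$ fix $\xi$ and shift the planes cyclically. Let $\Omega$ fix $\xi$ and rotate each plane by $\pi/N$, so that it commutes with $Z$. Fix a unit vector $f\in V_0$, and let $\operatorname{Rot}(z)$ rotate the plane spanned by $\xi$ and $f$ by the angle $z$. Define

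$$B_a(z)=Z\operatorname{Rot}(z),\qquad B_x(z)=Z\Omega\quad(x\ne a),\qquad\varphi_u(z)=\xi^\top B_u(z)\xi.$$

The function $\varphi_u$ is entire, and $\varphi_u(0)=1$.

**Lemma 4** (slow growth)**.** *If $m\le L$, $|u|\le L$ and $z\in\mathbb C$ has $|z|\le m^{-1/2}$, then $|\varphi_u(z)|\le\exp(60|z|L/\sqrt m)$.*

*Proof.* First let $|u|\le m$, with $j$ occurrences of $a$. Moving all factors $Z$ and $\Omega$ to the left gives $B_u(z)=B_u(0)R_j\cdots R_1$, where $R_i$ rotates the plane spanned by $\xi$ and a unit vector $f_i$ by $z$. An occurrence at position $t$ has $f_i\in V_{(1-t)\bmod m}$, so the $f_i$ are orthonormal.

Apply $R_j\cdots R_1$ to a complex unit vector with coordinates $p_0$ along $\xi$ and $q_i$ along $f_i$. Only these coordinates change, according to

$$p_i=p_{i-1}\cos z-q_i\sin z,\qquad q'_i=p_{i-1}\sin z+q_i\cos z.$$

We have $|\cos z-1|\le|z|^2$, $|\sin z|\le2|z|$ and $\sum|q_i|\le\sqrt m$. Hence $|p_i|\le3(1+1/m)^m\le9$, and

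$$|p_j-p_0|\le9m|z|^2+2|z|\sqrt m\le11|z|\sqrt m,\qquad\|q'-q\|\le18|z|\sqrt m+|z|^2\le19|z|\sqrt m.$$

Thus $\|B_u(z)\|\le1+30|z|\sqrt m$. A word of length at most $L$ splits into at most $2L/m$ such blocks. □

**Lemma 5** (no almost fixed vector)**.** *Let $0<z\le1/(20N^2)$, $X=B_a(z)^N$ and $Y=B_b(z)^N$. Every unit vector $s$ has $\eta:=\max\{\|Xs-s\|,\|Ys-s\|\}\ge z/5$.*

*Proof.* We may assume that $\eta\le z$. Write $s=p\xi+q$ with $q\perp\xi$. The operator $Y$ fixes $\xi$ and equals $-Z^N$ on $\xi^\perp$, while $\|X-Z^N\|\le Nz$. Therefore

$$2\|q\|=\|(Z^N-Y)s\|\le2\eta+Nz\le2Nz,$$

so $\|q\|\le Nz\le1/40$.

Let $D=XY-YX$. Then $\|Ds\|\le4\eta$, and $\|D\|\le2Nz$ because $Z^N$ commutes with $Y$. Also $D\xi=(I-Y)X\xi$, where

$$X\xi=(\cos z)^N\xi+\sin z\sum_{i=1}^N(\cos z)^{N-i}Z^if.$$

Since $m\ge2N$, the operator $Y$ moves $V_1,\dots,V_N$ to planes orthogonal to all of them. The component of $D\xi$ in $V_N$ thus has norm $\sin z$. It follows that

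$$4\eta\ge|p|\sin z-2N^2z^2\ge0.99z-0.1z>0.8z.\qquad\square$$

**Parameters.** Put $M=\min\{H,L\}$ and

$$k=\Big\lfloor\min\Big\{\frac M{12N^2},\ 1+\log_{11}\frac1{2\mu}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\frac M{6Nk}\Big\rfloor,\qquad r=\frac{k\sqrt m}{60L}.$$

Then $k\ge1$, $k\ge c\min\{M,\log(1/\mu)\}$, $m\ge2N$ and $M/(12N)\le km\le M/(6N)$. Consequently,

$$c\kappa\le r\le\frac1{60\sqrt m}.$$

For $1\le j\le k$, take the angles $z_j=r(1+j/k)/(4N^2)$. They are at most $r/8$ and satisfy the hypothesis of Lemma 5.

**Extrapolation.** The Lagrange weights for evaluation at zero are $\lambda_j=\prod_{i\ne j}z_i/(z_i-z_j)$. They satisfy

$$\Lambda:=\sum_j|\lambda_j|\le\sum_j\frac{(2k)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(4k)^{k-1}}{(k-1)!}\le(4e)^{k-1}\le11^{k-1}.$$

For $|u|\le L$, the residue theorem gives

$$1-\sum_j\lambda_j\varphi_u(z_j)=\frac1{2\pi i}\oint_{|\zeta|=r}\frac{\varphi_u(\zeta)}\zeta\prod_j\frac{z_j}{z_j-\zeta}\,d\zeta.$$

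On the contour, Lemma 4 gives $|\varphi_u|\le e^k$, and each factor of the product has modulus at most $1/7$. Hence

$$\sum_j\lambda_j\varphi_u(z_j)\ge1-(e/7)^k\ge\tfrac12.\tag{8}$$

**The model.** Define the unit vectors $v=\bigoplus_j\sqrt{|\lambda_j|/\Lambda}\;\xi$ and $y=\bigoplus_j\operatorname{sgn}(\lambda_j)\sqrt{|\lambda_j|/\Lambda}\;\xi$, and put

$$A_x=(P_x\oplus P_x)\otimes\bigoplus_jB_x(z_j),\qquad h_0=(\mathbf e_1,0)\otimes v,\qquad w_g=(\mathbf e_g,0)\otimes y,\qquad b_g=0.$$

The second copy of $P$ makes every determinant $1$. The width is $2Nk(2m+1)\le6Nkm\le H$. On a word of length at most $L$, all incorrect logits vanish. By (8), the correct one is at least $1/(2\Lambda)$, which is positive and at least $\mu$.

**The defect.** Let $\rho$ be irreducible and let $S$ attain $\varepsilon_\rho(A)$. The words $u=a^N$ and $u=b^N$ spell $1$, so telescoping gives $\|A_uS-S\|_F\le N\sqrt d\,\varepsilon_\rho$ for both. For these words $P_u=I$. Applying Lemma 5 to each delay-line component of each column of $S$ and summing gives

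$$2N^2d\,\varepsilon_\rho^2\ge\|A_{a^N}S-S\|_F^2+\|A_{b^N}S-S\|_F^2\ge z_1^2/25.$$

Thus $\varepsilon_\rho\ge cr\ge c\kappa$. The statement about distance follows from Lemma 1(a). □

## E Proof of Proposition 2

(a) Use $U_x$ and $y$ from Appendix B, and average the vector $v$ there over the first token $a$. Put $Q=\frac12I+\frac1{2d}\sum_xU_x$ and $s_t=Q^tv$. For $t\le L-1$, the hypothesis gives $\langle y,s_t\rangle\ge\mu$. Hence $\|s_t\|\ge\mu/(2\sqrt N)$, while $\|s_0\|\le\sqrt2$. Some $t<L-1$ therefore has

$$1-\|s_{t+1}\|^2/\|s_t\|^2\le C\log(1/\mu)/L.$$

Convexity and the parallelogram law give $\|Qs\|^2\le\|s\|^2-\frac1{4d}\sum_x\|U_xs-s\|^2$. So $s_t$ satisfies (7) with $\delta^2\le C\log(1/\mu)/L$. The deduction of $\varepsilon_*\le C\delta$ from (7) uses only $\|A_x\|\le1$.

(b) Take $A_x=P_x\otimes B_x$ on $\mathbb R^G\otimes\mathbb R^2$, with $h_0=\mathbf e_1\otimes(1,0)$, $w_g=\mathbf e_g\otimes(1,0)$ and $b_g=0$. Then $\operatorname{mar}(u)=(B_u)_{11}$. Put $z=(2L)^{-1/2}$, so that $(\cos z)^L\ge\frac34$.

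For the orthogonal model, let $B_a$ and $B_b$ rotate by $z$ and $-z$, and let any other $B_x$ be $I$. The mean margin at each length up to $L$ is at least $(\cos z)^L$. For $\|S\|_F=1$ we have $\|A_{a^N}S-S\|_F=2\sin(Nz/2)$, and $Nz\le1$. Telescoping as in Appendix D gives $\varepsilon_\rho\ge cz$.

For the non-expansive model, let

$$B_a=\begin{pmatrix}\alpha&0\\\beta&0\end{pmatrix},\qquad B_x=\begin{pmatrix}1&0\\0&0\end{pmatrix}\quad(x\ne a),$$

with $(\alpha,\beta)=(\cos z,\sin z)$. Every word of length at most $L$ has margin at least $\alpha^L$. Let $S=(S_1,S_2)$, split along $\mathbb R^2$, attain $\varepsilon_\rho$, and put $\eta=\sqrt d\,\varepsilon_\rho$. The token $b$ gives $\|S_2\|_F\le\eta$. The token $a$ gives $\|\beta P_aS_1-S_2\rho_a\|_F\le\eta$. Hence $\beta(1-\eta)\le2\eta$, and $\eta\ge\beta/3$.

(c) Use the last construction with $\alpha=\beta=1$. □
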